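# On the Memory Needed to Fuse Unreliable Sensors Without a Knowledge of the Ground Truth: The Case of Colluding Minorities

Claude

*Autonomous unpublished manuscript*

## Abstract

A fusion center that never sees the ground truth can judge its sensors only by comparing them with each other. When the unreliable sensors err independently, one small Learning Automaton per sensor is known to be enough. This paper asks how much memory is needed when they collude. We consider $N$ binary sensors, of which an unknown fraction of at most $\alpha<1/2$ behaves arbitrarily. The others have a common, known accuracy $p>1/2$. We prove that the answer changes abruptly at
$$\alpha^*=(2p-1)/p,$$
which is twice the fraction that majority voting tolerates. Below $\alpha^*$, a deterministic automaton with $O(N)$ bits has a long-run error rate $e^{-\Omega(N)}$. Above $\alpha^*$, a range that is nonempty when $p<2/3$, we prove two unconditional lower bounds for every machine with $M$ bits and all large $N$. First, suppose that the environment can see the machine's state, and that the joint law of the reliable readings is specified only up to a factor $1\pm\eta$. Then the worst-case error rate is at least $\eta/(128M)$, *however long the machine is allowed to learn*. Second, suppose that the state is secret and the reliable sensors are exactly independent. Then $\Omega(\sqrt{T/M})$ mistakes are still unavoidable in $T\ge 4M$ instants. For fixed $p,\alpha,\eta$, and $M$ at least a constant multiple of $N$, we match both bounds up to logarithmic factors and an additive $O(1+Te^{-\Omega(N)})$ mistakes.

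**Keywords:** *Sensor Fusion, Learning Automata, Finite Memory, Collusion*

## 1 Introduction

Redundant sensors are deployed because the majority of $N$ independent, competent witnesses is wrong with a probability that is exponentially small in $N$. Unreliable sensors endanger this guarantee. If the truth is revealed after each decision, the Weighted Majority Algorithm [14] learns to discount them. In many applications it is never revealed.

Yazidi, Oommen and Goodwin [21] showed that unreliable sensors can nevertheless be identified, provided that the truth prevails in the population on average. They attach a Learning Automaton (LA) to each sensor and train it on that sensor's agreement with the rest. The scheme forgets every reading at once and keeps one number per sensor. Their model, however, treats the unreliable sensors as independent stochastic liars. In the reputation systems that partly motivate their work, liars coordinate, and may behave well most of the time so as to be believed when they lie [18].

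The question of this paper is whether *any* compact automaton can preserve exponential reliability against such a minority. We find three regimes, which are summarized in Table 1.

| Unreliable fraction | Memory | Worst-case expected mistakes in $T$ instants |
|---|---|---|
| $\alpha<\alpha^*/2$ | none (majority vote) | $Te^{-\Omega(N)}$ (classical) |
| $\alpha<\min(\alpha^*,1/2)$ | $O(N)$ bits | $O(1+Te^{-\Omega(N)})$ |
| $\alpha^*<\alpha<1/2$, visible state, $\eta>0$ | $M$ bits | $\Omega(T/M)$ and $O(T\log M/M)$ |
| $\alpha^*<\alpha<1/2$, secret state, $\eta\ge0$ | $M$ bits | $\Omega(\sqrt{T/M})$ and $O(\sqrt{T\log T/M})$ |

Table 1: Results for fixed $p,\alpha,\eta$ and large $N$. In the last two rows $M\ge CN$ and $T\ge4M$, and the upper bounds omit a term $O(Te^{-\Omega(N)})$.

We now place these results in the literature. Estimating error rates without the truth goes back at least to Dawid and Skene [5]. The LA approach was developed further in [19, 20], where [19] removes the assumption on the average reliability. For independent sources, Bonald and Combes [3] obtain finite regret with $O(N)$ counters.

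Adversarial sources were studied by Jagabathula *et al.* [11] and by Kleindessner and Awasthi [13], who allow almost half of the sources to collude. Both works process the data in a batch. Marano *et al.* [16] compute the fraction of Byzantine sensors that blinds a single decision. Kane *et al.* [12] treat the online problem for real-valued readings, with a small fraction of malicious sensors and a number of sensors at least polynomial in the horizon. They place no limit on memory. Our automaton borrows two of their ideas: grouping the sensors by their past readings, and using the squared densities of the groups as a potential.

Inference with finite memory originates in the work of Hellman and Cover [9]. The lower bounds closest to ours concern the *needle problem* [2, 4, 15], where one must notice a hidden symbol that recurs at a rate $\rho$ in $T$ otherwise random samples. The memory required there is about $1/(\rho^2T)$. Our Theorem 2 is a variant of that bound, for which we give a short direct proof.

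Such bounds vanish as $T$ grows. Our principal result, Theorem 1, is a floor on the error rate that does not depend on $T$. Its adversary sees the state, as in the white-box streaming model [1], and its reliable sensors are slightly imperfect, in the spirit of Santha and Vazirani [17]. The proof runs the machine against $16M$ coalitions at once, in a way that is a legitimate history for each of them separately. We are not aware of an earlier bound of this kind for fusion without the ground truth.

### 1.1 Paper Organization

Section 2 formalizes the problem, and Section 3 defines the machines. Section 4 proves the lower bounds, constructs the automaton, and analyzes it. Section 5 draws the consequences for teams of LA, and Section 6 concludes.

## 2 Modeling the Problem

The sensors are indexed by $[N]=\{1,\dots,N\}$. At the instant $t$, the truth is $y(t)\in\{\pm1\}$ and the *reading* is the vector $x(t)\in\{\pm1\}^N$. The fusion center sees $x(t)$ and announces $\hat y(t)$. It makes a *mistake* if $\hat y(t)\ne y(t)$, and it never receives feedback.

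Fix $p\in(1/2,1)$, $\alpha\in(0,1/2)$ and $\eta\in[0,1]$, all known to the center, and put
$$\gamma=2p-1,\qquad \alpha^*=\frac{2p-1}{p}=\frac{2\gamma}{1+\gamma}.$$
Let $P_y$ be the law under which the $N$ coordinates are independent and equal to $y$ with probability $p$.

An *environment* fixes, before the process begins, a set $B$ of at most $\alpha N$ unreliable sensors. The set $H=[N]\setminus B$ consists of the reliable ones. At each instant the environment draws $(y(t),x(t))$ from a law that may depend on the past. The only restriction is that, for all $y$ and all $u\in\{\pm1\}^H$,
$$1-\eta\;\le\;\frac{\Pr\big(x_H(t)=u\mid \text{past},\,y(t)=y\big)}{P_y(x_H=u)}\;\le\;1+\eta. \tag{1}$$

When $\eta=0$, the reliable sensors are exactly those of [21]. When $\eta>0$, the factor in Eq. (1) applies to their *entire joint law*. No event concerning them is made more than twice as likely, so their own majority remains exponentially reliable.

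We distinguish three kinds of environments, in decreasing order of strength:

- A *state-aware* environment sees the center's past outputs and memory states, but not its future coin tosses.
- An *output-aware* environment sees only the center's past outputs.
- An *oblivious* environment sees nothing of the center.

Against a deterministic center the first two kinds coincide, since the state can be computed from the readings.

By Hoeffding's inequality [10], the majority of all the sensors has the error $e^{-\Omega(N)}$ if $(1-\alpha)p>1/2$, that is, if $\alpha<\alpha^*/2$. Asymptotically, this is the condition under which truth prevails in [21], applied to sensors that always lie.

## 3 Finite-Memory Automata

An *$M$-bit machine*, for an integer $M\ge1$, has at most $2^M$ states. Its initial state $S_0$ may be random. At the instant $t$, it draws $(S_t,\hat y(t))$ from a law that depends only on $t$, $S_{t-1}$ and $x(t)$. We charge only for the memory carried between instants. The clock, the random bits and all computation are free. A team of $N$ automata that store their action probabilities with $b$ bits each is an $Nb$-bit machine.

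We shall use the following form of a standard exponential-moment argument. It says that a small state cannot single out many independent objects.

**Lemma 1.** *Let $Z_1,\dots,Z_k$ be independent with a common law $\mu$, and independent of $U$. Let $S$ take at most $2^M$ values and depend arbitrarily on these variables. For a function $g$ with values in $[0,1]$, put $\bar g(s,u)=\sum_z\mu(z)g(s,u,z)$. Then*
$$\mathbb E\sum_{l=1}^k g(S,U,Z_l)\;\le\; M+\tfrac32\,k\,\mathbb E\,\bar g(S,U).$$

**Proof:** For a fixed $s$, let $F_s=\sum_l g(s,U,Z_l)-\frac32k\bar g(s,U)$. We have $2^g\le1+g$ on $[0,1]$, and $(1+\bar g)^k\le e^{k\bar g}\le2^{3k\bar g/2}$. Conditioning on $U$ therefore gives $\mathbb E\,2^{F_s}\le1$. Hence $\mathbb E\,2^{F_S}\le\sum_s\mathbb E\,2^{F_s}\le2^M$, and Jensen's inequality yields $\mathbb EF_S\le M$. □

## 4 The Solution

### 4.1 Overview of Our Solution

The threshold comes from an identity. For $d\subseteq[N]$ and $w\in\{\pm1\}$, let $Q_{d,w}$ be the following law of a reading. Every sensor of $d$ reports $w$, and every other sensor independently reports $-w$ with probability $p$. This is what the center sees when the truth is $-w$ and the coalition $d$ lies in unison.

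Let $\mu$ be the law of a random set that contains each sensor independently with probability $\alpha^*$. Since $(1-\alpha^*)p=1-p$,
$$\sum_d\mu(d)\,Q_{d,w}=P_w. \tag{2}$$
One lie of an unknown coalition of this size therefore looks exactly like an honest report of the opposite truth. The coalition is exposed only by the resemblance between two of its lies, and noticing this requires memory. A smaller coalition cannot produce a sufficiently large vote margin, so that its lies can be recognized as they occur.

The difficulty in the lower bound is that even a small machine can accumulate faint evidence over an unlimited time. We overcome it by letting many independent coalitions take turns at lying. The machine cannot know much about most of them. From the viewpoint of any one coalition, the lies of the others resemble honest readings, by Eq. (2), as long as the coalitions that the machine does know about remain silent. Lemma 2 provides one rule of silence that is valid from all of these viewpoints together.

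### 4.2 Theoretical Results for the Case Where a Lie Can Pass for the Truth

In this subsection we assume that
$$\alpha^*<\alpha<1/2,\qquad N\ge 2/(\alpha-\alpha^*)^2. \tag{3}$$
A set is called *small* if it has at most $\alpha N$ elements. By Hoeffding's inequality, a set drawn from $\mu$ fails to be small with a probability $\kappa\le e^{-4}<1/16$.

**Lemma 2.** *Let $\mathbf B=(B^1,\dots,B^n)$ consist of independent sets with the law $\mu$. Let $S$ take at most $2^M$ values and depend arbitrarily on $\mathbf B$. There are functions $a_l=a_l(S,\mathbf B)\in[0,1]$ such that*
$$\frac1n\sum_{l}\mathbb E\,a_l\ge1-\frac{4M}n, \tag{4}$$
*and such that, for all $j$ and $d$ and all $(s,b)$ of positive probability,*
$$\frac1n\sum_{l\ne j}\mathbb E\big[a_l\,\mathbf 1\{B^l=d\}\,\big|\,S=s,\,B^j=b\big]\le3\mu(d). \tag{5}$$

**Proof:** Maximize the left side of Eq. (4) subject to Eq. (5). This is a finite linear program, and $a=0$ is feasible. Multiply each constraint by $\Pr(S=s,B^j=b)$ and give it a multiplier $u_j(s,b,d)\ge0$. Write
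$$U_l=\sum_{j\ne l}u_j(S,B^j,B^l),\qquad z_j=\mathbb E\sum_d\mu(d)\,u_j(S,B^j,d),\qquad z=\sum_jz_j.$$
The Lagrangian is $\frac1n\sum_l\mathbb E[a_l(1-U_l)]+3z$. By duality, the optimum equals
$$\min_{u\ge0}\Big\{1-\frac1n\sum_l\mathbb E\min(1,U_l)+3z\Big\}.$$
It thus suffices to prove that, for every $u\ge0$,
$$\sum_l\mathbb E\min(1,U_l)\le4M+3nz. \tag{6}$$

We use decoupling by a random bipartition, a standard device [6]. For $J\subseteq[n]$, put
$$g_J(d)=\min\Big(1,\sum_{j\in J}u_j(S,B^j,d)\Big).$$
Let $J$ be uniformly random and independent of everything else. Given $l\notin J$, the sets $J$ and $J'=[n]\setminus(J\cup\{l\})$ have the same law, and $\min(1,U_l)\le g_J(B^l)+g_{J'}(B^l)$. Since $\Pr(l\notin J)=1/2$,
$$\sum_l\min(1,U_l)\le4\,\mathbb E_J\sum_{l\notin J}g_J(B^l).$$
For a fixed $J$, apply Lemma 1 to the sets $(B^l)_{l\notin J}$, with $U=(B^j)_{j\in J}$. This gives
$$\mathbb E\sum_{l\notin J}g_J(B^l)\le M+\tfrac32\,n\sum_{j\in J}z_j.$$
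The average of the right side over $J$ is $M+\frac34nz$, which proves Eq. (6). □

We can now prove our principal result.

**Theorem 1.** *Assume Eq. (3), and let $0<\eta\le1$. For every $M$-bit machine and every $T$, there is a state-aware environment in which the expected number of mistakes in the first $T$ instants is at least*
$$\frac{\eta\,T}{128\,M}.$$
*Moreover, for each machine a single environment achieves this for infinitely many $T$.*

**Proof:** Put $n=16M$ and $\lambda=\eta/4$.

**Step 1: An auxiliary process.** Draw independent sets $B^1,\dots,B^n$ from $\mu$, once and for all. Suppose that the process has been defined up to the instant $t-1$, and write $S=S_{t-1}$. Let $a_1,\dots,a_n$ be given by Lemma 2 for the joint law of $(S,\mathbf B)$. The instant $t$ proceeds as follows, with fresh randomness in each item.

1. Draw a label $\Lambda$. It equals $l\in[n]$ with probability $\lambda a_l(S,\mathbf B)/n$, and equals $0$ otherwise.
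2. If $\Lambda=l\ge1$, set $D=B^l$. If $\Lambda=0$, draw $D$ from $\mu$.
3. Draw a uniform sign $W$, and then a reading $X$ from $Q_{D,W}$.
4. Feed $X$ to the machine, which produces $S_t$ and an output $\hat Y$.

For each $j$, define a truth $Y^j$ that equals $-W$ if $\Lambda=j$, and $W$ otherwise.

**Step 2: The environments.** For $j\in[n]$ and a small set $b$, we define an environment $\mathcal E(j,b)$ whose unreliable set is $b$. At the instant $t$ it looks at the state $s$, and draws $(y(t),x(t))$ from the conditional law of $(Y^j,X)$ given $S=s$ and $B^j=b$. If this condition has probability zero, it lets all the sensors behave reliably.

The machine's transition depends only on its state and the reading. By induction on $t$, the law of $(S_{t-1},y(t),x(t),\hat y(t),S_t)$ in $\mathcal E(j,b)$ is therefore the law of $(S,Y^j,X,\hat Y,S_t)$ given $B^j=b$. This replacement of a history-dependent strategy by a Markov one is the device of Derman and Strauch [7].

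We verify Eq. (1). The sign $Y^j$ is uniform and independent of $(S,\mathbf B,\Lambda,D)$. Given $S=s$, $B^j=b$ and $Y^j=y$, Eq. (2) shows that the law of $X$ is
$$\pi_0P_y+\sum_d\nu(d)\,Q_{d,y}+\pi_j\,Q_{b,-y}. \tag{7}$$
Here $\pi_0\in[1-\lambda,1]$ and $\pi_j\le\lambda/n$ are the conditional probabilities of $\Lambda=0$ and $\Lambda=j$. Further, $\nu(d)$ is the conditional probability that $\Lambda\notin\{0,j\}$ and $D=d$.

By Eq. (5), $\nu(d)\le3\lambda\mu(d)$. The middle term of Eq. (7) is thus at most $3\lambda P_y$, by Eq. (2). On the coordinates outside $b$, the law $Q_{b,-y}$ coincides with $P_y$. The ratio in Eq. (1) consequently lies between $1-\lambda$ and $1+4\lambda=1+\eta$, as required.

**Step 3: The mistakes.** Fix $t$, and define
$$g(s,d)=\Pr(\hat Y\ne W\mid S=s,D=d),\qquad \bar g(s)=\sum_d\mu(d)g(s,d),\qquad G=\mathbb E\,\bar g(S).$$
Let $I_j$ indicate that $B^j$ is small. We have $\hat Y\ne Y^j$ if $\Lambda=0$ and $\hat Y\ne W$, and also if $\Lambda=j$ and $\hat Y=W$. Using $1-\lambda\ge3\lambda/(2n)$, we obtain
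$$\begin{aligned}
\Pr(\hat Y\ne Y^j,\ I_j=1)&\ge(1-\lambda)\,\mathbb E[I_j\,\bar g(S)]+\frac\lambda n\,\mathbb E\big[I_j\,a_j\,(1-g(S,B^j))\big]\\
&\ge\frac\lambda n\Big(\tfrac32(G-\kappa)+\mathbb E\,a_j-\kappa-\mathbb E\,g(S,B^j)\Big).
\end{aligned}$$
By Eq. (4), the average of $\mathbb E\,a_j$ over $j$ is at least $3/4$. By Lemma 1, the average of $\mathbb E\,g(S,B^j)$ is at most $\frac1{16}+\frac32G$. The terms in $G$ cancel, and so
$$\frac1n\sum_j\Pr(\hat Y\ne Y^j,\ I_j=1)\ge\frac\lambda n\Big(\frac34-\frac1{16}-\frac52\kappa\Big)\ge\frac{\lambda}{2n}=\frac{\eta}{128M}.$$

The left side is the sum of the error probabilities at the instant $t$ in the environments $\mathcal E(j,b)$, with the weights $\mu(b)/n$. These weights add up to at most one. Summing over $t\le T$ proves the first claim. The second follows because the environments are finite in number and do not depend on $T$. □

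Theorem 1 uses both the visibility of the state and the slack $\eta$. The next theorem shows that a memory barrier appears at the same threshold when both are withdrawn.

**Theorem 2.** *Assume Eq. (3). For every $M$-bit machine and every $T$, there is an oblivious environment with $\eta=0$ in which the expected number of mistakes in the first $T$ instants is at least*
$$\tfrac14\Big\lfloor\tfrac12\sqrt{T/M}\Big\rfloor.$$

**Proof:** Let $K=\lfloor\frac12\sqrt{T/M}\rfloor$, which we may assume is positive. We use $K$ consecutive blocks, each of $L=4KM$ instants, and note that $KL\le T$.

Draw $B$ from $\mu$, and let the truths be independent uniform signs. Independently in each block, with probability $1/2$, the set $B$ lies in unison at one uniformly chosen instant. At all the other instants, every sensor behaves reliably. We compare this process with the *null* process, in which $B$ is drawn but never lies.

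By Eq. (2), a null reading can be generated from $Q_{D_t,W_t}$, with independent sets $D_t\sim\mu$ and uniform signs $W_t=y(t)$. A lie at the instant $t$ amounts to setting $D_t=B$ and $y(t)=-W_t$.

Fix a block and its initial state $s$. Let $\nu$ be the null law of its final state $S'$, and let $\nu_{t,d}$ be this law given $D_t=d$. Put $\bar\nu_b=\frac1L\sum_t\nu_{t,b}$. Given $B=b$, the actual law of $S'$ is $(\nu+\bar\nu_b)/2$.

For $r\ge0$ we have
$$-\ln\frac{1+r}2+\frac{r-1}2\le\frac14\,(r\ln r-r+1).$$
Indeed, both sides and their derivatives vanish at $r=1$, and the second derivatives satisfy $(1+r)^{-2}\le1/(4r)$. We apply this inequality, the convexity of the Kullback–Leibler divergence, and the independence of the $D_t$, to get
$$\sum_b\mu(b)\,\mathrm{KL}\Big(\nu\,\Big\|\,\frac{\nu+\bar\nu_b}2\Big)\le\frac14\sum_b\mu(b)\,\mathrm{KL}(\bar\nu_b\|\nu)\le\frac1{4L}\sum_tI(S';D_t)\le\frac M{4L}.$$

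In the null process, $B$ is independent of the states. The chain rule therefore bounds the divergence from the null law to the actual law of $B$ and the states at the block boundaries by $KM/(4L)=1/16$. By Pinsker's inequality, these laws are within $1/\sqrt{32}<3/16$ in total variation.

For a given block, define $Z\in[0,1]$ as follows. If the block contains a lie, $Z$ indicates a mistake at that instant. Otherwise, $Z$ is the fraction of the block's instants at which a mistake is made. Thus $Z$ is at most the number of mistakes in the block.

Suppose that the block is run as in the actual process, but that $B$ and the block's initial state have their null law. Let $G_t$ be the null probability of a mistake at $t$. Given that the lie occurs at $t$, the state $S_{t-1}$ is independent of $B$. By Eq. (2), the lie then causes a mistake with probability $1-G_t$. Hence
$$\mathbb EZ=\frac1{2L}\sum_t(1-G_t)+\frac1{2L}\sum_tG_t=\frac12.$$
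In the actual process it follows that $\mathbb E[Z\,\mathbf 1\{B\text{ small}\}]\ge\frac12-\frac3{16}-\kappa\ge\frac14$. Summing over the blocks and fixing the best small set $B$ completes the proof. □

#### 4.2.1 Remarks on Identification

The proof of Theorem 1 also limits what a machine can learn about the identities of the sensors. Since the sets $B^j$ are independent, $\frac1n\sum_jI(S_t;B^j)\le1/16$ of a bit at every instant. Yet, by Eq. (4), the average coalition lies in unison with probability at least $3\eta/(256M)$ at every instant. On average over these coalitions, then, the lying continues forever at a fixed rate, while the machine's state never holds more than a sixteenth of a bit about who is responsible.

### 4.3 Construction of the Automaton

We now allow any $\alpha<1/2$ and any $N$. Choose $\theta>0$, with $1/\theta$ an integer, such that $\theta\le\gamma^2/16$ and $\theta\le\gamma(1-2\alpha)$. If $\alpha<\alpha^*$, we also require that
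$$4\theta<\Delta:=2\gamma-\alpha(1+\gamma)=(1+\gamma)(\alpha^*-\alpha). \tag{8}$$
Put
$$q=64\,\theta^{-5},\qquad r=256\,\theta^{-6},\qquad\varepsilon=\theta^3/16,\qquad L_0=\lceil e^{\varepsilon^2N/6}\rceil.$$

Let $\mathcal Q$ be a partition of the sensors into *cells*, and let $x$ be a reading. We write $m_V$ for the mean of $x$ on the cell $V$, and $\mathcal Q\vee x$ for the partition obtained by splitting every cell according to $x$. The *vote* $v(\mathcal Q,x)$ is $+1$ if the cells with $m_V>0$ contain more than $N/2$ sensors, and is $-1$ otherwise.

The automaton has integer parameters $k\ge0$, $\ell\ge1$ and $1\le L\le L_0$. It is reset after every *epoch* of $L$ instants, and is specified as follows.

1. *The state.* It holds a partition $\mathcal P$, a count of *strikes* for each sensor, a buffer of at most $k$ readings, and the position in the epoch. After a reset, $\mathcal P$ has one cell, the counts are zero and the buffer is empty. The *active set* $A$ consists of the sensors with fewer than $q$ strikes.

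2. *The output.* On receiving $x$, it announces $v(\mathcal P,x)$.

3. *The tests.* It tests $x$ against $\mathcal P$, and against $\mathcal P\vee x'$ for every $x'$ in the buffer. We say that $x$ *fits* $\mathcal Q$ if
$$\sum_{V\in\mathcal Q,\ V\subseteq A}|V|\,\big|v(\mathcal Q,x)\,m_V-\gamma\big|\le\theta N. \tag{9}$$

4. *The updating rules.*
   - If $x$ fails to fit some tested partition, the automaton selects the first such $\mathcal Q$ and raises an *alarm*. It gives one strike to every sensor in each cell $V\subseteq A$ of $\mathcal Q$ with $|v(\mathcal Q,x)m_V-\gamma|>\theta/2$. It then replaces $\mathcal P$ by $\mathcal Q\vee x$ and empties the buffer.
   - Otherwise, with probability $1/\ell$, it appends $x$ to the buffer. If the buffer now has more than $k$ entries, the oldest is dropped.

Strikes are given to whole cells, so that $A$ is always a union of cells. Observe that fusion and partitioning are interleaved, a possibility raised in [21].

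For the analysis, we call $(y,x)$ *typical* for $\mathcal Q$ if
$$\sum_{V\in\mathcal Q}\Big|\sum_{i\in V\cap H}(yx_i-\gamma)\Big|\le\varepsilon N. \tag{10}$$
Within an epoch, let $\tau$ be the first instant that is not typical for one of the partitions tested at that instant. If there is none, let $\tau=\infty$.

**Lemma 3.** *There is a constant $C_0=C_0(p,\alpha)$ such that the following hold in every epoch.*

*(a) There are at most $r$ alarms, and the automaton uses at most $(k+C_0)N$ bits.*

*(b) The expected number of mistakes from the instant $\tau$ onwards is at most $C_0$.*

*(c) At the beginning of every instant $t\le\tau$, we have $|H\setminus A|\le\theta N$.*

**Proof:** (a) Suppose that an alarm gives $f$ strikes. The sum in Eq. (9) is then greater than $\theta N$ and at most $\theta N/2+2f$, so that $f>\theta N/4$. At most $qN$ strikes can be given in all. Hence there are at most $4q/\theta=r$ alarms. Every tested partition consequently has at most $c_0=2\cdot4^r$ cells. The cell labels, the counts and the position in the epoch occupy $O(N)$ bits.

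(b) The partitions tested at an instant are determined by the past, and there are at most $L$ of them. The left side of Eq. (10) is the maximum of at most $2^{c_0}$ signed sums. By Eq. (1) and Hoeffding's inequality, it exceeds $\varepsilon N$ with probability at most $2^{c_0+1}e^{-\varepsilon^2N/2}$. The expected number of mistakes from $\tau$ onwards is thus at most $L^3\,2^{c_0+1}e^{-\varepsilon^2N/2}\le2^{c_0+4}$.

(c) Let $h_{\mathcal Q}\in\mathbb R^N$ be the orthogonal projection of $\mathbf 1_H$ onto the vectors that are constant on the cells of $\mathcal Q$. It equals $|V\cap H|/|V|$ on the cell $V$. The potential $\|h_{\mathcal Q}\|^2/N$ lies in $[0,1]$ and does not decrease under refinement.

Consider an alarm before $\tau$, raised by the partition $\mathcal Q$. Passing from $\mathcal Q$ to $\mathcal Q\vee x$ raises the potential by $\delta=\|h_{\mathcal Q\vee x}-h_{\mathcal Q}\|^2/N$. For $i\in V$, put $\varphi_i=\operatorname{sgn}(\gamma-ym_V)\,yx_i$. This vector is constant on the cells of $\mathcal Q\vee x$, and so
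$$\langle\mathbf 1_H-h_{\mathcal Q},\varphi\rangle=\langle h_{\mathcal Q\vee x}-h_{\mathcal Q},\varphi\rangle\le\sqrt\delta\,N.$$
Expanding the left side cell by cell and using Eq. (10), we obtain
$$\sum_{V\in\mathcal Q}|V\cap H|\,|\gamma-ym_V|\le(\sqrt\delta+\varepsilon)N. \tag{11}$$
We claim that at most $(2/\theta)(\sqrt\delta+\varepsilon)N$ reliable sensors are struck at this alarm.

**Case 1:** $v(\mathcal Q,x)=y$. Each struck cell has $|\gamma-ym_V|>\theta/2$, and the claim follows from Eq. (11).

**Case 2:** $v(\mathcal Q,x)\ne y$. The cells with $ym_V\le0$ contain at least $N/2$ sensors, of which at least $(1/2-\alpha)N$ are reliable. Eq. (11) gives $\sqrt\delta+\varepsilon\ge\gamma(1/2-\alpha)\ge\theta/2$. The claimed bound is then at least $N$.

The increments $\delta$ of the at most $r$ alarms add up to at most one. By the Cauchy–Schwarz inequality, the reliable sensors receive at most
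$$(2/\theta)(\sqrt r+r\varepsilon)N=q\theta N$$
strikes before $\tau$. At most $\theta N$ of them can thus have $q$ strikes. □

It remains to control the mistakes that raise no alarm. Given $\mathcal P$ and $A$, we call $(y,x)$ *deceptive* if it is typical for $\mathcal P$, the reading $x$ fits $\mathcal P$, and $v(\mathcal P,x)=-y$. Put $n_0=\lfloor32/\gamma^2\rfloor+1$.

**Lemma 4.** *Let $A$ be a union of cells of $\mathcal P$ with $|H\setminus A|\le\theta N$.*

*(a) If $\alpha<\alpha^*$, no pair is deceptive.*

*(b) In any sequence of $n_0$ deceptive pairs $(y^a,x^a)$, there are indices $a<b$ such that $x^b$ does not fit $\mathcal P\vee x^a$.*

**Proof:** For a deceptive pair, let $u_i=-yx_i-\gamma$ for $i\in A$, and $u_i=0$ elsewhere. Eqs. (9) and (10) give
$$\Big|\sum_{i\in A}u_i\Big|\le\theta N,\qquad\sum_{i\in A\cap H}u_i\le\varepsilon N-2\gamma(1-\alpha-\theta)N. \tag{12}$$

(a) Each unreliable sensor has $u_i\le1-\gamma$. Eq. (12) therefore implies that
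$$-\theta\le\varepsilon-2\gamma(1-\alpha-\theta)+(1-\gamma)\alpha\le3\theta-\Delta,$$
which contradicts Eq. (8).

(b) Suppose that $x^b$ fits $\mathcal P\vee x^a$ for all $a<b$. We first note that $v(\mathcal P\vee x^a,x^b)=v(\mathcal P,x^b)$. Otherwise, both $\sum_{i\in A}(x^b_i-\gamma)$ and $\sum_{i\in A}(-x^b_i-\gamma)$ would be at most $\theta N$ in absolute value. This would force $\gamma|A|\le\theta N$, which is false because $|A|\ge(1/2-\theta)N$ and $\theta\le\gamma/16$.

The vector $u^a$ is constant on the cells of $\mathcal P\vee x^a$, and its entries are at most $2$ in absolute value. Eq. (9) thus gives $\langle u^a,u^b\rangle\le2\theta N$, and we also have $\|u^a\|^2\le4N$. On the other hand, Eq. (12) gives $\langle u^a,\mathbf 1_H\rangle\le(3\theta-\gamma)N\le-\gamma N/2$. By the Cauchy–Schwarz inequality,
$$\frac{n_0^2\gamma^2N}4\le\Big\|\sum_au^a\Big\|^2\le4n_0N+2\theta n_0^2N\le4n_0N+\frac{n_0^2\gamma^2N}8.$$
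Hence $n_0\le32/\gamma^2$, which is a contradiction. □

### 4.4 Fusion Approaches

We obtain our upper bounds by choosing what the buffer keeps. They hold for all $\eta\in[0,1]$. The positive constants $C$ and $c$ depend only on $p$ and $\alpha$.

#### 4.4.1 Fusion Without a Buffer

**Theorem 3.** *Let $\alpha<\min(\alpha^*,1/2)$. There is a deterministic machine with at most $CN$ bits that makes at most $C(1+Te^{-cN})$ expected mistakes in $T$ instants, for every $T$ and every state-aware environment.*

**Proof:** Take $k=0$, $\ell=1$ and $L=L_0$. By Lemmas 3(c) and 4(a), every mistake before $\tau$ raises an alarm. By Lemma 3(a) and (b), an epoch thus has at most $r+C_0$ expected mistakes. There are at most $1+T/L_0$ epochs. □

#### 4.4.2 Fusion With a Buffer

**Theorem 4.** *Let $\alpha<1/2$, $M\ge CN$ and $T\ge2$.*

*(i) There is a deterministic $M$-bit machine that makes at most $C(1+TN/M+Te^{-cN})$ expected mistakes in every state-aware environment. There is a randomized one that makes at most*
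$$C\Big(1+\frac{T\log M}M+Te^{-cN}\Big).$$

*(ii) There is a randomized $M$-bit machine, depending on $T$, whose expected number of mistakes in every output-aware environment is at most*
$$C\Big(1+\sqrt{\frac{T\log T}M}+Te^{-cN}\Big).$$

**Proof:** Take $k=\lfloor M/(2N)\rfloor$. The alarms divide an epoch into at most $r+1$ *phases*, during each of which $\mathcal P$ and $A$ are fixed. A mistake before $\tau$ either ends its phase with an alarm or is deceptive. The mistakes from $\tau$ onwards are covered by Lemma 3(b).

**Case 1: State-aware environments.** Take $\ell=1$ and $L=\min(k,L_0)$. The buffer then holds all the earlier readings of the current phase. By Lemma 4(b), the phase has at most $n_0$ mistakes before $\tau$. An epoch thus has $O(1)$ expected mistakes, and the total is $O(1+T/k+T/L_0)$. This is the deterministic bound in (i).

**Case 2: Output-aware environments.** Take $L=\min(T,L_0)$ and $\ell=\lceil\sqrt{L/k}\,\rceil$. Condition on the history up to the start of a phase that begins before $\tau$.

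Consider the virtual run in which the environment faces the fixed rule $v(\mathcal P,\cdot)$ until the end of the epoch. This run is independent of the new coins that govern the buffer. It coincides with the real run up to and including the next alarm. We condition on it, and split its deceptive instants into consecutive groups of $n_0$, with at most one incomplete group.

At most $2L/(k\ell)$ groups span more than $k\ell/2$ instants. In each of the other complete groups, Lemma 4(b) supplies $t<t'$ such that $x(t')$ does not fit $\mathcal P\vee x(t)$. Consider the event that the coin at $t$ says to store, and that fewer than $k$ of the coins strictly between $t$ and $t'$ say so. By Markov's inequality, this event has probability at least $1/(2\ell)$. When it occurs, the phase ends no later than $t'$.

These events are independent for different groups. The expected number of mistakes in the phase before $\tau$ is therefore at most
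$$1+n_0\Big(2\ell+\frac{2L}{k\ell}+1\Big)=O\big(1+\sqrt{L/k}\big).$$
If $T\le L_0$, the total is $O(1+\sqrt{T/k})$. Otherwise it is $O(T/\sqrt{L_0})$. In both situations it is $O(1+\sqrt{TN/M}+Te^{-cN})$.

**Replacing $N$ by a logarithm.** At the outset, let the machine choose a uniformly random subset of $N'$ sensors, store it in $N$ bits, and ignore the other sensors. Put $\alpha'=(2\alpha+1)/4<1/2$. The set $B$ is fixed beforehand. By Hoeffding's inequality for sampling without replacement [10], the unreliable fraction of the subset exceeds $\alpha'$ with probability at most $e^{-2(\alpha'-\alpha)^2N'}$.

Eq. (1) is inherited by the subset. Run the automaton on it, with the parameter $\alpha'$ and with $k=\lfloor M/(2N')\rfloor$. For a suitable $c$, the two cases now yield
$$O\big(1+TN'/M+Te^{-cN'}\big)\qquad\text{and}\qquad O\big(1+\sqrt{TN'/M}+Te^{-cN'}\big).$$
Choose $N'=\min(N,\lceil c^{-1}\ln M\rceil)$ in the first, and $N'=\min(N,\lceil c^{-1}\ln T\rceil)$ in the second. □

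The term $Te^{-cN}$ cannot be removed. Even if all the sensors are reliable and independent, every rule errs with probability at least $(1-p)^N$ on a uniformly random truth.

## 5 Consequences for Teams of Learning Automata

Our results are analytical, and we report no simulations. The constants of Theorems 3 and 4 are very large and have not been optimized, whereas those of Theorems 1 and 2 are explicit. We draw four consequences.

1. *The threshold is sharp even for exactly independent reliable sensors.* Suppose that we ask for a bounded expected number of mistakes over the horizon $T=\lfloor e^{cN}\rfloor$. If $\alpha<\min(\alpha^*,1/2)$, then $O(N)$ bits suffice, by Theorem 3. If $\alpha^*<\alpha<1/2$, then $O(NT)$ bits suffice, by Theorem 4, and $\Omega(T)$ bits are necessary, by Theorem 2.

2. *No updating rule removes the error floor.* Under the hypotheses of Theorem 1, any scheme whose memory is a public $b$-bit score per sensor has a worst-case error rate of at least $\eta/(128Nb)$. This holds for every reward scheme and every schedule of learning rates.

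3. *Accurate sensors make memory cheap.* If $p\ge2/3$, then $\alpha^*\ge1/2$. A constant number of bits per sensor then copes with every fixed minority fraction.

4. *A numerical instance.* For $p=0.6$, majority voting tolerates fractions below $1/6$, and linear memory tolerates fractions below $1/3$. Let $\alpha=0.4$, $N=10^4$, $b=32$ and $\eta=0.1$. Theorem 1 gives an error rate above $2\times10^{-9}$, whereas the majority of the reliable sensors errs with probability at most $1.1\,e^{-120}$.

## 6 Conclusion

We have determined when compact automata can replace the ground truth in the presence of a colluding minority, for binary sensors with a common, known accuracy. Linear memory doubles the fraction of liars that majority voting tolerates, up to the limit of one half. Beyond that fraction, reliability must be paid for with memory. Up to logarithmic factors and the additive terms of Theorem 4, the price is $T/M$ mistakes when the state is visible and the reliable sensors are slightly imperfect. It is $\sqrt{T/M}$ mistakes when the state is secret.

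Several questions remain. We have not treated the critical value $\alpha=\alpha^*$, closed the logarithmic gaps, or found the optimal dependence on $\eta$. In particular, for a visible state and $\eta=0$, our only lower bound is that of Theorem 2. It would also be valuable to locate the threshold for unequal or unknown accuracies, and for continuous readings [8].
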